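\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cP}{\mathcal{P}}

\title{Bootstrapping Skills: A Proof by Interlacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning Skills via Bootstrapping (LSB) solves a Markov Decision Process (MDP) by splitting its states into $m$ classes and retraining one local policy at a time. Mankowitz, Mann and Mannor's main theorem says that if each local problem is solved to accuracy $\eta$, then $\log_\gamma(\varepsilon(1-\gamma))$ iterations yield a policy with loss at most $m\eta/(1-\gamma)^2+\varepsilon$. We give a short proof with the same constants, for finite or continuous state spaces. The optimal value of a local problem lies above the value of the old policy and, up to $\eta/(1-\gamma)$, below the value of the new one. Once suitably extended, it does so at every state. An iteration of LSB therefore reduces to one chain of inequalities, which shows that it is nearly as good as a step of value iteration. Only one-step Bellman equations are used.
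\end{abstract}

\section{Introduction}

A policy for a large MDP can be assembled from simple pieces, each responsible for one region of the state space. The LSB algorithm of \citet{MMM15} learns these pieces, called skills, in turn. Each is trained in a local MDP that pays the value of the current policy when the agent leaves the region. The difficulty in analyzing LSB is that this payment becomes outdated as soon as the new skill is installed, since the agent may return to the region. An imperfect update can thus lower the value anywhere, including in regions that have already been trained.

\textbf{The existing proof:} \citet{MMM15} expand values over the times and states at which skills terminate. They derive one estimate for the damage done by an update and two for the remaining distance to the optimum, inside and outside the updated class. An induction with three cases then carries these estimates through an iteration. Their later paper \citep{MMM16} restates the theorem and outlines the same argument. We know of no other proof.

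\textbf{Interlacing:} We follow a function that LSB never computes: the exact optimum $U$ of the local MDP, extended by the current value outside the class. If $V$ and $V'$ are the values before and after the update, then
\[
V\;\le\;U\;\le\;V'+\frac{\eta}{1-\gamma}\qquad\text{at every state.}
\]
This statement mentions neither the class nor the optimal value function, so its instances for successive updates can simply be concatenated.

\textbf{Contributions:} \textbf{(1)} We prove the main theorem of \citet{MMM15} from this inequality, without termination-time distributions, composite policies or the three-case induction. \textbf{(2)} The proof avoids a step of the original argument that fails when a class can be re-entered. \textbf{(3)} One further line improves the approximation term by a factor of $1+\gamma$, which also justifies the original paper's remark on policy evaluation error.

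\section{Background}

Let $M=\langle S,A,P,R,\gamma\rangle$ be an MDP with a Borel state space $S$, finitely many actions, transition kernel $P$, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. All sets, policies and functions are measurable, and all real functions are bounded. An inequality between functions holds on all of $S$ unless a subset is named. For a stationary, possibly randomized policy $\pi$, the Bellman operators are
\begin{align*}
(T_\pi f)(s)&=\sum_{a\in A}\pi(a|s)\Big[R(s,a)+\gamma\int_S f(y)\,P(dy|s,a)\Big],\\
(Tf)(s)&=\max_{a\in A}\Big[R(s,a)+\gamma\int_S f(y)\,P(dy|s,a)\Big].
\end{align*}
We import only the Bellman equations \citep{B65,P94}: in a discounted MDP with bounded rewards and finitely many actions, the value $V^\pi$ and the optimal value $V^*$ are the unique bounded fixed points of $T_\pi$ and $T$, respectively. In $M$ we have $0\le V^\pi\le V^*\le 1/(1-\gamma)$. Directly from the definitions, for every real constant $c$,
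\begin{equation}\label{eq:rule}
f\le g+c\quad\Longrightarrow\quad T_\pi f\le T_\pi g+\gamma c\quad\text{and}\quad Tf\le Tg+\gamma c .
\end{equation}

\section{Skills}

Fix a partition $\cP=\{\cP_1,\dots,\cP_m\}$ of $S$. The following notions are from \citet{MMM15}.

\begin{define}
A \textbf{skill} for $\cP_i$ consists of a parametric policy $\pi_{\theta_i}$ and the termination rule $\beta_i$, which stops it exactly when the state leaves $\cP_i$. The \textbf{skill policy} $\mu$ starts the skill of the class containing the current state.
\end{define}

Running $\mu$ with a set $\Sigma$ of such skills, one per class, is the same as following the stationary policy that agrees with $\pi_{\theta_i}$ on each $\cP_i$. We identify $\langle\mu,\Sigma\rangle$ with that policy.

\begin{define}
The \textbf{Skill MDP} $M_i'$ built from a function $V$ has states $\cP_i\cup\{s_T\}$, where $s_T$ is absorbing and pays nothing. Its actions, discount factor and transitions are those of $M$, except that a transition to $y\notin\cP_i$ is redirected to $s_T$ and earns an extra $\gamma V(y)$. Thus its expected reward at $s\in\cP_i$ is
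\[
R'(s,a)=R(s,a)+\gamma\int_{S\setminus\cP_i}V(y)\,P(dy|s,a).
\]
\end{define}

We regard each value function $f$ of $M_i'$ as a function on $S$, by dropping $s_T$ (where it is zero) and \emph{setting $f=V$ outside $\cP_i$}. Then $R'(s,a)+\gamma\int_{\cP_i}f\,dP=R(s,a)+\gamma\int_S f\,dP$. So the Bellman equation says that the value of a policy $\rho$ in $M_i'$ is the unique solution of
\begin{equation}\label{eq:local}
f=T_\rho f\ \text{ on }\cP_i,\qquad f=V\ \text{ outside }\cP_i .
\end{equation}
The optimal value of $M_i'$ solves the same system with $T$ in place of $T_\rho$.

\section{The LSB Algorithm}

LSB starts from skills with arbitrary policies and performs $K$ iterations. An iteration consists of the following update for $i=1,\dots,m$ in turn.
\begin{enumerate}
\item \textbf{Policy evaluation:} compute the value $V$ of $\langle\mu,\Sigma\rangle$ in $M$.
\item \textbf{Skill update:} build $M_i'$ from $V$, run any skill learning algorithm on it to obtain a policy $\pi_\theta$, and make $\langle\pi_\theta,\beta_i\rangle$ the $i$th skill of $\Sigma$.
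\end{enumerate}
The output is the final policy $\varphi=\langle\mu,\Sigma\rangle$.

We take the initial skills to use the rules $\beta_i$, as all later skills do. The original proof relies on this implicitly, and Appendix~\ref{app:examples} shows that the stated iteration count requires it. Other initial rules cost at most one more iteration, because the first iteration replaces them all.

\section{Analysis of LSB}

The guarantee depends on the skill learning algorithm through a single number.

\begin{define}\label{def:eta}
The \textbf{skill learning error} $\eta=\eta_{\cP}$ is the least number such that, at every update of the run, the returned policy satisfies $V^*_{M_i'}-V^{\pi_\theta}_{M_i'}\le\eta$ on the updated class $\cP_i$.
\end{define}

\begin{theorem}[\citealp{MMM15}]\label{thm:main}
For every $\varepsilon>0$, the policy $\varphi$ produced by $K\ge\log_\gamma(\varepsilon(1-\gamma))$ iterations of LSB satisfies
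\begin{equation}\label{eq:main}
\|V^*-V^\varphi\|_\infty\le\frac{m\eta}{(1-\gamma)^2}+\varepsilon .
\end{equation}
(For $\gamma=0$, read the condition as $K\ge1$.)
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. Lemma~\ref{lem:interlace} gives the interlacing inequality. It implies that the local optima of an iteration, once shifted by constants, form a nondecreasing sequence. Each local optimum satisfies the optimal Bellman equation on its own class, and the classes cover $S$. Hence the iteration does at least as well as one application of $T$, up to $m\eta/(1-\gamma)$.

Theorem~\ref{thm:main} concerns exact policy evaluation. \citet{MMM15} add, without proof, that an evaluation error of at most $\nu$ can be handled by writing $\eta+\nu$ for $\eta$ in \eqref{eq:main}. Appendix~\ref{app:eval} proves this as well.

\section{Discussion}

Our tools are classical. Bounding a largest deficit $d$ by $\eta+\gamma d$ is the device used for approximate policy iteration by \citet[Section 6.2]{BT96}. Their theorem needs a new policy that is nearly greedy at every state, whereas an update of LSB changes only one class. The comparison with value iteration follows the standard argument for exact policy iteration \citep[Section 6.4]{P94}. Using monotonicity to combine updates made at different times is familiar from asynchronous dynamic programming \citep[Chapter 2]{BT96}. What we add is the choice of function to which these tools are applied. The extended local optimum satisfies $U\le T_{\pi'}U+\eta$ everywhere for the new policy $\pi'$, so one estimate controls both the progress and the damage of an update.

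Local MDPs with prescribed exit values appear in \citet{DL95} and \citet{H98}. The latter bound the loss when the exit values are already close to $V^*$. They also point out that repeatedly refining local policies is a form of asynchronous policy iteration, but give no error analysis for it.

The proof does not use the order of the classes, which may therefore change from one iteration to the next.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}\label{app:proof}

Write $\delta=\eta/(1-\gamma)$.

\begin{lemma}[Interlacing]\label{lem:interlace}
Let $V$ and $V'$ be the values in $M$ before and after an update of skill $i$. Let $U$ be the optimal value of $M_i'$, extended by $V$ outside $\cP_i$. Then $V\le U\le V'+\delta$.
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi'$ be the policies before and after the update. Since $V$ solves \eqref{eq:local} for $\rho=\pi$, it is the value of $\pi$ in $M_i'$, and so $V\le U$. Let $W$ be the value of $\pi'$ in $M_i'$, also extended by $V$. By Definition~\ref{def:eta}, $U-\eta\le W\le U$.

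On $\cP_i$ we have $W=T_{\pi'}W$. Outside $\cP_i$, where $\pi'=\pi$, we have $W=V=T_{\pi'}V$. As $W$ and $V$ are both at most $U$, it follows that $W\le T_{\pi'}U$ everywhere. Put $d=\sup_S(U-V')$, which is finite. By \eqref{eq:rule} and $T_{\pi'}V'=V'$,
\begin{equation}\label{eq:key}
U-\eta\;\le\;W\;\le\;T_{\pi'}U\;\le\;V'+\gamma d .
\end{equation}
Hence $d\le\eta+\gamma d$, that is, $d\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one iteration, with successive policy values $V_0,\dots,V_m$ and extended local optima $U_1,\dots,U_m$. Lemma~\ref{lem:interlace} gives $V_{i-1}\le U_i\le V_i+\delta$, so
\[
V_0\;\le\;U_1\;\le\;U_2+\delta\;\le\;\cdots\;\le\;U_m+(m-1)\delta\;\le\;V_m+m\delta .
\]
Apply \eqref{eq:rule} to $V_0\le U_i+(i-1)\delta$. Since $TU_i=U_i$ on $\cP_i$, we get
\[
TV_0\;\le\;U_i+(i-1)\delta\;\le\;V_m+m\delta\qquad\text{on }\cP_i .
\]
The classes cover $S$, so $TV_0\le V_m+m\delta$ everywhere. By \eqref{eq:rule} again,
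\[
0\;\le\;V^*-V_m\;\le\;TV^*-TV_0+m\delta\;\le\;\gamma\|V^*-V_0\|_\infty+m\delta .
\]
This holds for every iteration, and the initial loss is at most $1/(1-\gamma)$. Therefore
\[
\|V^*-V^\varphi\|_\infty\;\le\;\frac{\gamma^K}{1-\gamma}+\frac{m\delta}{1-\gamma}\;\le\;\varepsilon+\frac{m\eta}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

The rest of the appendix is not needed for Theorem~\ref{thm:main}.

\subsection{A Smaller Constant and Policy Evaluation Error}\label{app:eval}

Inequality \eqref{eq:key} includes $W\le V'+\gamma d$. Outside $\cP_i$ this reads $U\le V'+\gamma d$. On $\cP_i$, applying $T_{\pi'}$ to it gives $U-\eta\le W\le V'+\gamma^2d$. Thus $d\le\max\{\gamma d,\ \eta+\gamma^2d\}$, and the whole proof holds with $\delta=\eta/(1-\gamma^2)$. This divides the first term of \eqref{eq:main} by $1+\gamma$.

Now suppose each Skill MDP is built from an estimate $\widehat V$ with $\|\widehat V-V\|_\infty\le\nu$, and is solved to accuracy $\eta$. The exit payment is collected at most once, so replacing $\widehat V$ by $V$ changes the local value of any policy by at most $\gamma\nu$ on $\cP_i$. The returned skill therefore has error at most $\eta+2\gamma\nu$ in the Skill MDP built from $V$. So we may take
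\[
\delta=\frac{\eta+2\gamma\nu}{1-\gamma^2}\le\frac{\eta+\nu}{1-\gamma},
\]
which gives \eqref{eq:main} with $\eta+\nu$ in place of $\eta$.

\subsection{Two Examples}\label{app:examples}

In both examples every class is a single state.

\textbf{Re-entering a class.} The proof of Lemma 1 in \citet{MMM15} asserts that $V-V'\le\eta$ on the updated class, which amounts to identifying $W$ with $V'$. This can fail. Let two states $x,y$ alternate regardless of the action. All rewards are $0$, except that one of the two actions at $x$ pays $1$. An update that switches from this action to the other has error $\eta=1$, yet $V(x)=U(x)=1/(1-\gamma^2)$ and $V'(x)=0$. The example also shows that $\eta/(1-\gamma^2)$ is the best possible $\delta$ in our Lemma~\ref{lem:interlace}.

\textbf{Initial termination rules.} Take $\gamma=2/3$ and states $x,y,z$, updated in that order. Action $a$ always leads to $z$, and pays $1$ at $x$ and $z$ and $0$ at $y$. Action $b$ pays $0$, leads from $x$ to $y$, and leaves $y$ and $z$ fixed. Let the initial skills for $x$ and $z$ play $b$ with the usual termination rules, and let the one for $y$ play $a$ and never terminate. Then $V(y)=2$ and $V(z)=0$. An exact solver selects $b$ at $x$, since $4/3>1$. It may also select $b$ at $y$, where both actions have local value $0$. After one iteration the value at $x$ is $0$, while $V^*(x)=3$. This violates \eqref{eq:main} with $\eta=0$, $K=1$ and $\varepsilon=2$, so the convention of Section 4 cannot be dropped.

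\end{document}
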